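\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[]{On error bounds and dual solutions in the problem of optimal fair exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Kolesnikov and Popova proved that the value of the optimal exchange problem is the infimum in a dual problem. We sharpen their theorem for Radon measures on completely regular spaces and an integrable cost. First, we bound the error caused by confining the dual potential to $\{0,\dots,N\}$. For infinitely many participants the bound is the exact worst case over all demands and all supplies dominated by a given measure. Second, we characterize the nonzero supplies for which the dual infimum is attained whenever the demand makes the market irreducible. The same condition characterizes continuity of the value at these markets in the cut distance. For markets that need not be irreducible we obtain an analogous criterion for an extended dual problem and all supplies dominated by a given measure.

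\vskip .2in

\section{Introduction}

Duality formulas are known for many transportation problems with additional constraints. As a rule they give neither a dual solution nor a bound on the size of a nearly optimal potential. We study these two questions for the optimal exchange problem of Kolesnikov and Popova \cite{KP}.

Let $X=Y$ (the participants) and $S$ (the goods) be completely regular Hausdorff spaces. By $\mathcal M_+$ we denote finite nonnegative Radon measures, by $\|\cdot\|$ the total mass, and by $Pr$ projections of measures. All sets and functions below are Borel, and products of Radon measures are taken with their Radon extensions. A \emph{market} is a pair $\pi=(\pi^+,\pi^-)$ of measures in $\mathcal M_+(X\times S)$, called the supply and the demand. The goods have a positive cost $c(s)$, which we assume to be integrable with respect to $\pi^+$ and $\pi^-$. This assumption is implicit in the proofs of \cite{KP} and cannot be omitted (Example \ref{ex_int}). Passing to $c\pi^\pm$, we take $c=1$, and all statements refer to this normalization.

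Let $\Gamma(\pi)$ be the set of $\gamma\in\mathcal M_+(X\times Y\times S)$ with
$$
Pr_{X\times S}\gamma\le\pi^+,\qquad Pr_{Y\times S}\gamma\le\pi^-,\qquad Pr_X\gamma=Pr_Y\gamma .
$$
The last condition says that everybody gives as much as they receive. The value of the exchange problem is
$$
V(\pi)=\max\{\|\gamma\|:\gamma\in\Gamma(\pi)\}.
$$
The duality theorem \cite[Theorem 2.3]{KP} states that $V(\pi)$ is the infimum of
\begin{equation}\label{dual}
I(f,g)=\int f\,d\pi^++\int g\,d\pi^-
\end{equation}
over $f\ge0$, $g\ge0$ and $h\colon X\to\mathbb R$ such that
\begin{equation}\label{constr}
f(x,s)+g(y,s)+h(x)-h(y)\ge1
\end{equation}
for all $x,y,s$. A triple at which this infimum is attained is a \emph{dual solution}.

The exchange problem is a maximum circulation problem. Duality for circulations on standard Borel spaces, including the reduction to integer potentials, is due to Lov\'asz \cite[Section 4.2]{L}, and his optimality theorem was extended to submodular flows in \cite{YZZ}. These theorems describe the value through inequalities over all bounded potentials. On finite graphs the dual problem is known as minimization of agony \cite{G}, and Tatti \cite{T} gave algorithms for a prescribed number of levels. In \cite[Section 4]{KP} the exchange problem with mutually singular $\pi^\pm$ is reduced to transportation with density constraints. For the latter problem Korman, McCann and Seis \cite{KMS} obtained integrable optimal potentials for every integrable cost, assuming strict feasibility and continuous positive densities on compact sets. Our results concern the exchange problem only and do not assert integrability of $h$. On the other hand, they cover singular measures, and the conditions are necessary as well as sufficient in the sense specified below.

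We use two facts about Radon measures. By the gluing lemma (see \cite[Section 1]{KP}), two measures in $\mathcal M_+(X\times S)$ and $\mathcal M_+(Y\times S)$ with the same projection on $S$ are projections of one measure in $\mathcal M_+(X\times Y\times S)$. By the bimeasure theorem \cite[Theorem 2.1.10]{BCR}, a function $b(A,B)\ge0$ that is a measure in each variable, and for which $b(\cdot,S)$ and $b(X,\cdot)$ are finite Radon measures, has the form $\eta(A\times B)$ with $\eta\in\mathcal M_+(X\times S)$. The \emph{cut distance} between markets is
$$
\|\pi-\tilde\pi\|_\square=\sup_{A,B}|(\pi^+-\tilde\pi^+)(A\times B)|+\sup_{A,B}|(\pi^--\tilde\pi^-)(A\times B)|.
$$

Section 2 is preparatory. In Section 3 we estimate, for every market, the error in the duality formula under the restriction $0\le h\le N$. For infinite $X$ we find its exact supremum over all demands and all supplies below a given measure (Theorem \ref{th_rate}). If the supply has density at most $M$ with respect to a product of probability measures, the error is at most $M/(2N)$, and the constant $1/2$ is best possible. In Section 4 we characterize the nonzero supplies for which a dual solution exists for every demand that makes the market irreducible (Theorem \ref{th_irr}). Without irreducibility even bounded densities do not ensure a dual solution. In Section 5 we therefore add one variable to the dual problem and characterize the measures below which every supply, with every demand, admits a solution of the extended problem (Theorem \ref{th_gen}).

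\section{Duality with integer potentials}

We regard a market as a directed graph with the vertex set $Z=X\sqcup S$. Its edge set $E$ consists of two copies of $X\times S$. In the first copy $(x,s)$ leads from $x$ to $s$, and in the second from $s$ to $x$. We write $\pi$ also for the measure on $E$ equal to $\pi^+$ on the first copy and to $\pi^-$ on the second. Let $\ell$ be the indicator of the second copy. For a function $p$ on $Z$ let $\nabla p$ be its value at the end of an edge minus its value at the beginning.

A \emph{potential} is a function $p\colon Z\to\mathbb R$. We write $p=(h,q)$, where $h=p|_X$ and $q=p|_S$, and put
$$
J(p)=J_\pi(p)=\int_E[\ell+\nabla p]_+\,d\pi=\int[q(s)-h(x)]_+\,d\pi^++\int[1+h(y)-q(s)]_+\,d\pi^- .
$$
The functions
\begin{equation}\label{fg}
f(x,s)=[q(s)-h(x)]_+,\qquad g(y,s)=[1+h(y)-q(s)]_+
\end{equation}
satisfy (\ref{constr}), and $I(f,g)=J(p)$. We shall need weak duality for nonintegrable $h$.

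\begin{lemma}\label{lem_weak}
If $\gamma\in\Gamma(\pi)$, $f,g\ge0$ and (\ref{constr}) holds $\gamma$-a.e., then $\|\gamma\|\le I(f,g)$.
\end{lemma}

\begin{proof}
Let $I(f,g)<\infty$. Then $\Delta=h(y)-h(x)\le f+g-1$ has a $\gamma$-integrable positive part. Define $\Delta_n$ in the same way from the truncation of $h$ to $[-n,n]$. We have $\int\Delta_n\,d\gamma=0$, and the positive and negative parts of $\Delta_n$ increase to those of $\Delta$. Hence $\Delta$ is integrable with integral zero. It remains to integrate (\ref{constr}).
\end{proof}

For an integer $N\ge0$ let $D_N(\pi)$ be the infimum in (\ref{dual})--(\ref{constr}) under the restriction $0\le h\le N$. The next statement is a variant of the value formula in \cite[Section 3]{KP} and of the integrality result in \cite{L}.

\begin{proposition}\label{pr_int}
The number $D_N(\pi)$ is the infimum of $J(h,q)$ over
$$h\colon X\to\{0,\dots,N\},\qquad q\colon S\to\{0,\dots,N+1\}.$$
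Moreover, $D_N(\pi)$ decreases to $V(\pi)$.
\end{proposition}

\begin{proof}
Let $P$ be either the set of bounded potentials with $0\le h\le N$ or the set of all bounded potentials. We have $J(p)=\max_{0\le\varphi\le1}\int(\ell+\nabla p)\varphi\,d\pi$, and the set of such $\varphi$ is convex and weakly compact in $L^2(\pi)$. By the minimax theorem there is $\varphi$ with
$$
0\le\inf_PJ=\inf_{p\in P}\int(\ell+\nabla p)\varphi\,d\pi .
$$
Since $q$ is an arbitrary bounded function, the two parts of $\varphi\pi$ have equal projections on $S$. If $\gamma$ is their gluing, then
$$
\inf_PJ=\inf_h\int(1-h(x)+h(y))\,d\gamma .
$$
In the first case the right-hand side is at most $I(f,g)$ for every admissible triple with $0\le h\le N$. Together with (\ref{fg}) this gives $\inf_PJ=D_N$. In the second case $Pr_X\gamma=Pr_Y\gamma$, so $\inf_PJ=\|\gamma\|\le V$, and equality holds by Lemma \ref{lem_weak}. As $J$ is unchanged by adding a constant to $p$, we obtain $D_N\downarrow V$.

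Finally, $\int_0^1[\lfloor a+\theta\rfloor-\lfloor b+\theta\rfloor]_+\,d\theta=[a-b]_+$ for real $a,b$. Hence $J(\lfloor p+\theta\rfloor)\le J(p)$ for some $\theta\in[0,1)$. This rounding preserves the bounds $0\le h\le N$, and truncating $q$ to $[0,N+1]$ does not increase $J$.
\end{proof}

For an integer-valued potential
\begin{equation}\label{layers}
J(p)=\sum_{k\in\mathbb Z}\Bigl(\pi^+(\{h<k\}\times\{q\ge k\})+\pi^-(\{h\ge k\}\times\{q\le k\})\Bigr).
\end{equation}
Therefore
\begin{equation}\label{lip}
|D_N(\pi)-D_N(\tilde\pi)|\le(N+1)\|\pi-\tilde\pi\|_\square ,
\end{equation}
and $V=\inf_ND_N$ is upper semicontinuous in the cut distance.

\begin{example}\label{ex_int}
{\rm
Let $X=S=\mathbb Z$, $\pi^+=\sum_k2^{-|k|}\delta_{(k,k)}$, $\pi^-=\sum_k2^{-|k|}\delta_{(k+1,k)}$, and take the nonintegrable cost $c(k)=2^{|k|}$. The exchange in which each $k$ sends the whole supply to $k+1$ is balanced and has infinite total cost. For $h(k)=q(k)=-k$ the functions (\ref{fg}), multiplied by $c$, give the dual value $0$. Thus duality can fail without integrability of $c$.
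}
\end{example}

\section{The error in the duality formula}

Let $a\colon S\to\mathbb Z$ and $b\colon X\to\mathbb Z$ take finitely many values. They assign to each pair $(x,s)$ the interval $[a(s),b(x)]$. For $K\subset\mathbb Z$ consider the pairs whose interval is nonempty and misses $K$:
$$
W_K(a,b)=\{(x,s):a(s)\le b(x),\ [a(s),b(x)]\cap K=\emptyset\}.
$$
For $\varrho\in\mathcal M_+(X\times S)$ put
$$
\tau_N(\varrho)=\sup_{a,b}\ \min_{|K|\le N}\varrho(W_K(a,b)).
$$

\begin{theorem}\label{th_rate}
For every market and every $N\ge0$
\begin{equation}\label{rate}
0\le D_N(\pi)-V(\pi)\le\min(\tau_N(\pi^+),\tau_N(\pi^-)).
\end{equation}
If $X$ is infinite, then for every $\varrho\in\mathcal M_+(X\times S)$
\begin{equation}\label{exact}
\sup\{D_N(\pi)-V(\pi):\ \pi^+\le\varrho,\ \pi^-\in\mathcal M_+(X\times S)\}=\tau_N(\varrho).
\end{equation}
\end{theorem}

\begin{proof}
Let $(h,q)$ be a potential with finitely many integer values, and let $|K|\le N$. Put
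$$
\phi(k)=|K\cap(-\infty,k]|,\qquad h'=\phi(h),\qquad q'=\phi(q-1)+1 .
$$
Then $0\le h'\le N$. Since $\phi$ is nondecreasing and $1$-Lipschitz on $\mathbb Z$,
$$
[1+h'-q']_+=[\phi(h)-\phi(q-1)]_+\le[1+h-q]_+ .
$$
If $q>h$, then similarly $[q'-h']_+=1+\phi(q-1)-\phi(h)\le q-h$. If $q\le h$, then $[q'-h']_+=[1-|K\cap[q,h]|]_+$, which is the indicator of $W_K(q,h)$. Consequently
$$
D_N\le J(h',q')\le J(h,q)+\pi^+(W_K(q,h)).
$$
Minimizing over $K$ and then using Proposition \ref{pr_int}, we get $D_N\le V+\tau_N(\pi^+)$. The substitution $(h,q)\mapsto(N-h,N+1-q)$ interchanges the two integrands in $J$. So $D_N$ and $V$ are symmetric in $\pi^+,\pi^-$, and (\ref{rate}) follows. As $\tau_N$ is monotone in the measure, we also have the inequality $\le$ in (\ref{exact}).

For the converse fix $a,b$ and $\varepsilon>0$. Since $X$ is infinite, there is $x_0$ with $\varrho(\{x_0\}\times S)<\varepsilon$. Redefine $b(x_0)$ to be an integer $k_0$ smaller than all values of $a$ and $b$. This lowers each $\varrho(W_K(a,b))$ by at most $\varepsilon$. Put $\mu=Pr_X\varrho+\delta_{x_0}$, $\nu=Pr_S\varrho$ and
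$$
\pi^+=\varrho|_{\{a(s)\le b(x)\}},\qquad\pi^-=t\,(\mu\otimes\nu)|_{\{b(y)<a(s)\}}.
$$
Here we first choose $\delta\in(0,1)$ with $n\delta<\varepsilon$, where $n$ is the number of values of $b$, and then $t>0$ with $\|\varrho\|<t\delta\varepsilon$. We have $J(b,a)=0$, so $V(\pi)=0$.

Take an integer potential $(h,q)$ with $0\le h\le N$. We claim that
\begin{equation}\label{claim}
J(h,q)\ge\min_{|K|\le N}\varrho(W_K(a,b))-2\varepsilon .
\end{equation}
We may suppose that $J(h,q)\le\|\varrho\|$. For $k\ge k_0$ let
$$
\phi(k)=\max\{j\in\{0,\dots,N\}:\ \mu(b\le k,\ h\ge j)>\delta\}.
$$
The value $j=0$ is allowed because of the atom at $x_0$. The function $\phi$ is nondecreasing, so $K=\{k>k_0:\phi(k)>\phi(k-1)\}$ has at most $N$ elements.

The set $A=\{h>\phi(b)\}$ meets each level set of $b$ in $\mu$-measure at most $\delta$. Hence $\mu(A)<\varepsilon$. Let $B=\{q\le\phi(a-1)\}$. For $s\in B$ the set of $y$ with $b(y)<a(s)$ and $h(y)\ge q(s)$ has $\mu$-measure greater than $\delta$. Hence $t\delta\nu(B)\le J(h,q)$ and $\nu(B)<\varepsilon$. If $(x,s)\in W_K(a,b)$, $x\notin A$ and $s\notin B$, then
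$$
q(s)\ge\phi(a(s)-1)+1=\phi(b(x))+1\ge h(x)+1 .
$$
The first integral in $J$ now gives (\ref{claim}). Since $a,b,\varepsilon$ were arbitrary, (\ref{exact}) follows from Proposition \ref{pr_int}.
\end{proof}

The quantity $\tau_N$ involves one measure only and is often easy to estimate.

\begin{proposition}\label{pr_tau}
Let $\mu$ and $\nu$ be Radon probability measures on $X$ and $S$, and let $N\ge1$.

{\rm(a)} If $\varrho\le M\,\mu\otimes\nu$, then $\tau_N(\varrho)\le M/(2N)$. For Lebesgue measure on $[0,1]^2$ we have $\tau_N\ge1/(2N+2)$.

{\rm(b)} If $\varrho=\xi\,\mu\otimes\nu$, then $\tau_N(\varrho)\to0$. If $\xi\in L^r(\mu\otimes\nu)$, $r>1$, then $\tau_N(\varrho)\le\|\xi\|_{L^r}(N+1)^{1/r-1}$.

{\rm(c)} If $\varrho(A\times B)\le M(\mu(A)\nu(B))^\alpha$ for all $A,B$, where $1/2<\alpha\le1$, then $\tau_N(\varrho)\le M(N+1)^{1-2\alpha}$.
\end{proposition}

\begin{proof}
(a) Fix $a,b$ and let $F(k)=\mu(b<k)$. For $\theta\in[0,1)$ put $z_j=(j+\theta)/N$, $0\le j\le N$. For $j<N$ define $k_j$ by $F(k_j)\le z_j<F(k_j+1)$, and let $K=\{k_0,\dots,k_{N-1}\}$. Given $s$, let $j$ be the first index with $z_j\ge F(a(s))$. If $j<N$, then $k_j\ge a(s)$, and the section of $W_K(a,b)$ at $s$ lies in $\{a(s)\le b<k_j\}$. If $j=N$, it lies in $\{b\ge a(s)\}$. In both cases its measure is at most $z_j-F(a(s))$. The mean of this number over $\theta$ is $1/(2N)$. Thus $(\mu\otimes\nu)(W_K(a,b))\le1/(2N)$ for some $\theta$.

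For Lebesgue measure take $a(s)=\lfloor ns\rfloor$ and $b(x)=\lfloor nx\rfloor$ with $n>N$. The set $\{0,\dots,n-1\}\setminus K$ consists of at most $N+1$ runs, of lengths $l_i$ with $\sum l_i\ge n-N$. The area of $W_K(a,b)$ is at least
$$
\sum_i\frac{l_i^2}{2n^2}\ge\frac{(n-N)^2}{2n^2(N+1)} .
$$
Let $n\to\infty$.

(b), (c) Let $K$ consist of the numbers $\min\{k:\mu(b\le k)\ge j/(N+1)\}$, $1\le j\le N$. Then $\mathbb Z\setminus K$ consists of at most $N+1$ runs $R_i$ with $\mu(b\in R_i)\le1/(N+1)$, and
$$
W_K(a,b)\subset\bigcup_i\{b\in R_i\}\times\{a\in R_i\}.
$$
This union has product measure at most $1/(N+1)$, so (b) follows from absolute continuity and H\"older's inequality. For (c) use $\sum_i\nu(a\in R_i)^\alpha\le(N+1)^{1-\alpha}$.
\end{proof}

\begin{corollary}
If $\pi^+\le M\,\mu\otimes\nu$ with Radon probability measures $\mu,\nu$, then for every demand and every $N\ge1$
$$
0\le D_N(\pi)-V(\pi)\le\frac M{2N},
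$$
and $1/2$ cannot be replaced by a smaller constant independent of $N$. If two markets have such supplies and $\delta=\|\pi-\tilde\pi\|_\square$, then
$$
|V(\pi)-V(\tilde\pi)|\le\sqrt{2M\delta}+2\delta .
$$
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{th_rate} and Proposition \ref{pr_tau}(a). With (\ref{lip}) it gives $|V(\pi)-V(\tilde\pi)|\le M/(2N)+(N+1)\delta$ for all $N\ge1$. We may assume $M,\delta>0$ and take $N=\lceil\sqrt{M/(2\delta)}\,\rceil$.
\end{proof}

\begin{example}\label{ex_sing}
{\rm
Let $0<\kappa<1$. Let $x$ be uniform on $[0,1]$, and obtain $s$ by changing the binary digits of $x$ independently with probability $(1-\kappa)/2$. By the law of large numbers the distribution $\varrho$ of $(x,s)$ is singular with respect to the product of its marginals. The two-function hypercontractive inequality \cite[Section 10.1]{O} gives $\varrho(A\times B)\le(|A||B|)^{1/(1+\kappa)}$. Hence $\tau_N(\varrho)\le(N+1)^{-(1-\kappa)/(1+\kappa)}$.
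}
\end{example}

\section{Dual solutions for irreducible markets}

For $U=A\sqcup B\subset Z$ the mass of the edges leaving $U$ is
$$
C(U)=C_\pi(U)=\pi^+(A\times(S\setminus B))+\pi^-((X\setminus A)\times B).
$$
We call $U$ \emph{absorbing} if $C(U)=0$. Let $m$ be the measure on $Z$ given on $X$ and on $S$ by the projections of $\pi^++\pi^-$. The market is \emph{irreducible} if $m(U)\,m(Z\setminus U)=0$ for every absorbing $U$. For a finite graph without isolated vertices this is strong connectivity. Irreducibility is preserved when $\pi^\pm$ are replaced by equivalent measures.

Let $\varrho\in\mathcal M_+(X\times S)$, $u\colon X\to\mathbb R$ and $v\colon S\to\mathbb R$. Let $T$ be the at most countable set of $t$ with $\varrho\{u(x)=v(s)=t\}>0$. We call $\{u(x)=v(s)\notin T\}$ a \emph{diffuse diagonal} for $\varrho$. The supremum of the masses of diffuse diagonals is
$$
d(\varrho)=\sup_{u,v}\Bigl(\varrho\{u(x)=v(s)\}-\sum_t\varrho\{u(x)=v(s)=t\}\Bigr).
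$$
The expression in parentheses is nonnegative and additive in $\varrho$, so $d$ is monotone and subadditive. Also
\begin{equation}\label{dtau}
d(\varrho)\le\tau_N(\varrho)\quad\text{for all }N.
\end{equation}
Indeed, choose $\chi\colon\mathbb R\to\{1,\dots,n\}$ so that $\chi(u)$ divides a diffuse diagonal into $n$ parts of equal mass. For $a=\chi(v)$ and $b=\chi(u)$ the set $W_K(a,b)$ contains at least $n-N$ of these parts, and we let $n\to\infty$. In particular, $d$ vanishes for measures absolutely continuous with respect to a product measure, and also for the measure in Example \ref{ex_sing}.

\begin{theorem}\label{th_irr}
For a nonzero $\pi^+\in\mathcal M_+(X\times S)$ the following are equivalent.

{\rm(i)} $d(\pi^+)<\|\pi^+\|$.

{\rm(ii)} Every irreducible market with supply $\pi^+$ has a dual solution.

{\rm(iii)} Every irreducible market with supply $\pi^+$ has a dual solution with integer-valued $f,g,h$.

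{\rm(iv)} $V$ is continuous in the cut distance at every irreducible market with supply $\pi^+$.
\end{theorem}

The proof consists of a lemma and two propositions. The lemma adapts an idea of Jones and Schmidt \cite{JS}: a nontrivial sequence of almost invariant sets has a nearly independent subsequence.

\begin{lemma}\label{lem_exp}
Let $\pi$ be irreducible and
\begin{equation}\label{hyp}
d(\pi^++\pi^-)<\|\pi^++\pi^-\|.
\end{equation}
Then for every $\varepsilon>0$ there is $\delta>0$ such that $C(U)<\delta$ implies
$$\min(m(U),m(Z\setminus U))<\varepsilon .$$
\end{lemma}

\begin{proof}
Normalize $m(Z)=1$. If the assertion fails, there are sets $U_n$ such that $C(U_n)\to0$, $m(U_n)\to\theta\in(0,1)$ and $1_{U_n}\to\psi$ weakly in $L^2(m)$. The operator $\nabla\colon L^2(m)\to L^2(\pi)$ is bounded, so $\nabla1_{U_n}\to\nabla\psi$ weakly. The negative part of $\nabla1_{U_n}$ has integral $C(U_n)$, hence $\nabla\psi\ge0$ a.e. Thus all sets $\{\psi>t\}$ are absorbing, and irreducibility gives $\psi=\theta$ a.e. It follows that
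$$
\int|\nabla1_{U_n}|\,d\pi=\int\nabla1_{U_n}\,d\pi+2C(U_n)\to0,
$$
and $m(W\cap U_n)\to\theta\,m(W)$ for every $W$.

Fix $\zeta>0$ and $\kappa$ with $\max(\theta,1-\theta)<\kappa<1$. Choosing a subsequence inductively, we arrange that $\sum_n\int|\nabla1_{U_n}|\,d\pi<\zeta$ and that every cell of the partition generated by $U_1,\dots,U_n$ has measure at most $\kappa^n$. The function $w=\sum_n3^{-n}1_{U_n}$ determines all the indicators $1_{U_n}$, so its level sets are $m$-null. Moreover, $(\pi^++\pi^-)\{w(x)\ne w(s)\}<\zeta$. For small $\zeta$ this contradicts (\ref{hyp}).
\end{proof}

The lemma will bound minimizing sequences in measure. To pass to the limit we replace a potential by the indicators of its superlevel sets, a device used for convex relaxation in \cite{PCBC}.

\begin{proposition}\label{pr_comp}
Let $\pi$ be irreducible and satisfy (\ref{hyp}). If $\|\pi_n-\pi\|_\square\to0$, then there is an integer-valued potential $p$ with
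$$J_\pi(p)\le\liminf_nV(\pi_n).$$
\end{proposition}

\begin{proof}
Normalize $m(Z)=1$ and denote the lower limit by $V_*$. It is finite, since $V(\pi_n)\le\|\pi_n^+\|$. After passing to a subsequence, Proposition \ref{pr_int} gives integer potentials $p_n$ with $J_{\pi_n}(p_n)\to V_*$. Subtracting integers, we may assume that $0$ is a median of $p_n$ with respect to $m$. For some constant $M$
\begin{equation}\label{coarea}
\sum_{k\in\mathbb Z}C_{\pi_n}(\{p_n<k\})=\int[\nabla p_n]_+\,d\pi_n\le J_{\pi_n}(p_n)\le M .
\end{equation}

Let $0<\varepsilon<1/2$, take $\delta$ from Lemma \ref{lem_exp}, and fix an integer $R>2M/\delta$. For large $n$ we have $\|\pi_n-\pi\|_\square<\delta/2$. By (\ref{coarea}), each of the ranges $1\le k\le R$ and $-R<k\le0$ then contains a number $k$ with $C_\pi(\{p_n<k\})<\delta$. In the first range $m(p_n<k)\ge1/2$, and in the second $m(p_n\ge k)\ge1/2$. The lemma yields
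\begin{equation}\label{tight}
m(p_n\ge R)<\varepsilon,\qquad m(p_n\le-R)<\varepsilon .
\end{equation}

Pass to a further subsequence such that $1_{\{p_n\ge k\}}\to\psi_k$ weakly in $L^2(m)$ for all $k\in\mathbb Z$. Almost everywhere $\psi_k$ is nonincreasing in $k$, and by (\ref{tight}) it tends to $1$ as $k\to-\infty$ and to $0$ as $k\to+\infty$. After a change on a null set this holds everywhere. The functional
$$
\Phi(\psi,\psi')=\int[\psi(s)-\psi(x)]_+\,d\pi^++\int[\psi(y)-\psi'(s)]_+\,d\pi^-
$$
is convex and continuous on $L^2(m)\times L^2(m)$, hence weakly lower semicontinuous. The $k$th term of (\ref{layers}) equals $\Phi(1_{\{p\ge k\}},1_{\{p\ge k+1\}})$, and it changes by at most $\|\pi_n-\pi\|_\square$ when $\pi$ is replaced by $\pi_n$. Passing to the limit in finite sums, we obtain
$$
\sum_{k\in\mathbb Z}\Phi(\psi_k,\psi_{k+1})\le V_* .
$$
For $\theta\in(0,1)$ the potential $p^\theta=\max\{k:\psi_k>\theta\}$ is finite everywhere, and $\{p^\theta\ge k\}=\{\psi_k>\theta\}$. We have $\int_0^1[1_{\{a>\theta\}}-1_{\{b>\theta\}}]_+\,d\theta=[a-b]_+$ for $a,b\in[0,1]$. Therefore
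$$
\int_0^1J_\pi(p^\theta)\,d\theta=\sum_{k\in\mathbb Z}\Phi(\psi_k,\psi_{k+1})\le V_*,
$$
and some $p^\theta$ has the required property.
\end{proof}

For the converse we construct a demand from translations of a compact group. Irrational rotations were used for counterexamples in Kantorovich duality in \cite{BLS}. Here the translations have to be fitted to a prescribed supply.

\begin{proposition}\label{pr_bad}
Let $\lambda\in\mathcal M_+(X\times S)$ and $d(\lambda)=\|\lambda\|>0$. There is a measure $\eta\in\mathcal M_+(X\times S)$ with the following properties.

{\rm(a)} The market $(\lambda,\eta)$ is irreducible and $V(\lambda,\eta)=\|\lambda\|$.

{\rm(b)} There are $\eta_n\le\eta$ with $\|\eta-\eta_n\|\to0$ and $V(\lambda,\eta_n)=0$.

{\rm(c)} There is $\eta'\le\eta$, equivalent to $\eta$, with $V(\lambda,\eta')=0$.
\end{proposition}

\begin{proof}
Let $\|\lambda\|=1$, $\mu=Pr_X\lambda$ and $\nu=Pr_S\lambda$. A real function is a.e. constant on an atom of $\mu$, so a diffuse diagonal has no mass over such an atom. Since $d(\lambda)=1$, the measure $\mu$ is atomless. The same holds for $\nu$.

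Step 1. We construct functions $h_j$ on $X$ and $q_j$ on $S$, $j\ge1$, with values in $\{0,\dots,2^j-1\}$. The $h_j$ will be independent and uniformly distributed under $\mu$, the $q_j$ will be so under $\nu$, and
\begin{equation}\label{agree}
\lambda\{h_j(x)\ne q_j(s)\}\le4^{-j}.
\end{equation}
Let $\mathcal A$ and $\mathcal B$ be the finite partitions of $X$ and $S$ generated by the functions with indices less than $j$. Put $\varepsilon=4^{-j}/3$. Let $\lambda'$ be the restriction of $\lambda$ to a diffuse diagonal, defined by $u,v$, with $\|\lambda-\lambda'\|<\varepsilon$. The images of $\lambda'|_{A\times S}$, $A\in\mathcal A$, and $\lambda'|_{X\times B}$, $B\in\mathcal B$, under $(x,s)\mapsto u(x)$ are finitely many atomless measures on $\mathbb R$. By Lyapunov's convexity theorem some $\chi\colon\mathbb R\to\{0,\dots,2^j-1\}$ divides each of them into $2^j$ equal parts. Hence
$$
\sum_{A\in\mathcal A}\sum_i\bigl[\mu(A\cap\{\chi(u)=i\})-2^{-j}\mu(A)\bigr]_+\le\|\lambda-\lambda'\|<\varepsilon .
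$$
Since $\mu$ is atomless, we can change $\chi(u)$ on a set of measure less than $\varepsilon$ to get a function $h_j$ uniformly distributed on each $A\in\mathcal A$. In the same way we get $q_j$ from $\chi(v)$. As $\chi(u)=\chi(v)$ $\lambda'$-a.e., (\ref{agree}) holds.

Step 2. The maps $H=(h_j)$ and $Q=(q_j)$ take $\mu$ and $\nu$ to the Haar measure $dt$ of $G=\prod_j\mathbb Z/2^j\mathbb Z$. Denote by $\mu(A|t)$ and $\nu(B|t)$ the conditional probabilities of $A$ given $H=t$ and of $B$ given $Q=t$. Let $e_n\in G$ have coordinate $1$ at the place $n$ and $0$ elsewhere. Let $t_n\in G$ have coordinates $0$ for $j<n$ and $-1$ for $j\ge n$, so that $t_{n+1}-t_n=e_n$. By the bimeasure theorem there are Radon measures $\sigma_n$ with
$$
\sigma_n(A\times B)=\int_G\mu(A|t+t_n)\,\nu(B|t)\,dt .
$$
They have projections $\mu$ and $\nu$. Testing on level sets of $h_j$ and $q_j$ shows that $H(y)=Q(s)+t_n$ holds $\sigma_n$-a.e. Put $\eta=\sum_{n\ge1}2^{-n}\sigma_n$. A gluing of $\lambda$ and $\eta$ belongs to $\Gamma(\lambda,\eta)$, so $V(\lambda,\eta)=1$.

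Let $A\sqcup B$ be absorbing for $(\lambda,\eta)$. Then $\mu(A)\le\nu(B)\le\mu(A)$. Since $\eta((X\setminus A)\times B)=0$, it follows that also $\eta(A\times(S\setminus B))=0$. Thus for all $n$ and almost all $t$
$$
\mu(A|t+t_n)=\nu(B|t)\in\{0,1\}.
$$
The function $\mu(A|\cdot)$ is therefore invariant under all $e_n$, and by the zero-one law it is a.e. constant. So $\mu(A)=\nu(B)\in\{0,1\}$, which proves (a).

Step 3. Let $F_j=\{(y,s):h_j(y)\ge q_j(s)\}$. If $n\le j$, then $\sigma_n$-a.e. either $q_j(s)=0$ or $h_j(y)=q_j(s)-1$. Hence
$$
\eta(F_j)\le2^{-j}+\sum_{n>j}2^{-n}=2^{1-j}.
$$
By (\ref{agree}), for every demand $\pi^-$ and every $j$
\begin{equation}\label{small}
V(\lambda,\pi^-)\le J(h_j,q_j)\le2^{-j}+2^j\pi^-(F_j).
\end{equation}
This gives (b) with $\eta_n$ the restriction of $\eta$ to the complement of $\bigcup_{j\ge n}F_j$. For (c) let $\xi(y,s)$ be the product of $2^{-j}$ over all $j$ with $(y,s)\in F_j$. By the Borel--Cantelli lemma $\xi>0$ $\eta$-a.e. For $\eta'=\xi\eta$ the right-hand side of (\ref{small}) is at most $3\cdot2^{-j}$.
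\end{proof}

\begin{proof}[Proof of Theorem \ref{th_irr}]
By subadditivity of $d$, condition (i) implies (\ref{hyp}). Proposition \ref{pr_comp} with $\pi_n=\pi$ and the formulas (\ref{fg}) give (iii), and hence (ii). For an arbitrary sequence $\pi_n\to\pi$ the same proposition gives $V(\pi)\le J_\pi(p)\le\liminf V(\pi_n)$. Since $V$ is upper semicontinuous, (iv) follows.

If (i) fails, apply Proposition \ref{pr_bad} to $\lambda=\pi^+$. By (a) and (b), condition (iv) fails. The market $(\lambda,\eta')$ is irreducible. A dual solution for it would have $f=0$ $\lambda$-a.e. and $g=0$ $\eta$-a.e. Lemma \ref{lem_weak} would then give $V(\lambda,\eta)=0$, contrary to (a). So (ii) and (iii) fail as well.
\end{proof}

\begin{corollary}
Let $\pi$ be irreducible. Suppose that $\pi^++\pi^-$ has a nonzero absolutely continuous part with respect to some product of Radon probability measures. Then there is an integer-valued dual solution, and $V$ is continuous at $\pi$ in the cut distance.
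\end{corollary}

\begin{proof}
By (\ref{dtau}) and Proposition \ref{pr_tau}(b), $d$ vanishes on that part. Subadditivity gives (\ref{hyp}), and the first paragraph of the preceding proof applies.
\end{proof}

\section{Reduction to irreducible markets}

A \emph{rank} for the market $\pi$ is a function $r\colon Z\to[0,1]$ with $\nabla r\le0$ $\pi$-a.e. In the \emph{ranked dual problem} we minimize $I(f,g)$ over $f\ge0$, $g\ge0$, $h$ and a rank $r$, and require (\ref{constr}) only at the points where
\begin{equation}\label{equal}
r(x)=r(s)=r(y).
\end{equation}
Constant ranks give back the problem (\ref{dual})--(\ref{constr}). For $\gamma\in\Gamma(\pi)$ we have $r(x)\ge r(s)\ge r(y)$ a.e., while $r(x)$ and $r(y)$ have equal integrals. So (\ref{equal}) holds $\gamma$-a.e., and by Lemma \ref{lem_weak} the ranked problem also has the value $V(\pi)$.

\begin{example}
{\rm
Let $X=S=[0,1]$, and let $\pi^+$ and $\pi^-$ be Lebesgue measure on $\{s<x\}$ and on $\{y<s\}$. The rank $r(x)=x$, $r(s)=s$ together with $f=0$, $g=1_{\{y=s\}}$, $h=0$ shows that $V(\pi)=0$. A solution of (\ref{dual})--(\ref{constr}) would have $f=0$ $\pi^+$-a.e. and $g=0$ $\pi^-$-a.e. By Fubini's theorem $h(x)\ge h(y)+1$ for almost all pairs $y<x$. This is impossible, because on some set of positive measure $h$ takes values in an interval of length $1/2$.
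}
\end{example}

We now solve the problem separately on irreducible components. This strategy is used for martingale transport in \cite{BNT}, and a similar decomposition of tournament limits appears in \cite{Th}.

\begin{theorem}\label{th_gen}
For $\varrho\in\mathcal M_+(X\times S)$ the following are equivalent.

{\rm(i)} $d(\varrho)=0$.

{\rm(ii)} The ranked dual problem has a solution for every market with $\pi^+\le\varrho$.

{\rm(iii)} $V$ is continuous in the cut distance at every market with $\pi^+\le\varrho$.

In this case $f,g,h$ in {\rm(ii)} can be taken integer-valued.
\end{theorem}

\begin{proof}
Suppose that $d(\varrho)>0$. Let $\lambda$ be the restriction of $\varrho$ to a diffuse diagonal of positive mass. Then $d(\lambda)=\|\lambda\|$, and Proposition \ref{pr_bad} shows that (iii) fails. The markets $(\lambda,\eta')$ and $(\lambda,\eta)$ have the same null sets and the same ranks. A solution of the ranked problem for the first would be admissible for the second with $I(f,g)=0$, although $V(\lambda,\eta)>0$. So (ii) fails too.

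Now assume (i) and let $\pi^+\le\varrho$, so that $d(\pi^+)=0$. For a countable family of absorbing sets consider the $m\otimes m$-measure of the set of pairs of vertices separated by some member of the family. The union of a maximizing sequence of families is a family $\{U_n\}$ for which this measure is maximal. The function $r=\sum_{n\ge1}3^{-n}1_{Z\setminus U_n}$ is a rank, and two vertices have the same rank exactly when no $U_n$ separates them. Let $L_1,L_2,\dots$ be the level sets of $r$ of positive $m$-measure; the list may be finite or empty. Let $\pi^{(j)}$ be the restriction of $\pi$ to the edges with both ends in $L_j$.

Each $\pi^{(j)}$ is irreducible. Indeed, let $U'$ be the union of those $U_n$ that miss $L_j$, and let $U''$ be the intersection of those that contain $L_j$ (with $U''=Z$ if there are none). Both sets are absorbing, and $U''\setminus U'=L_j$. Thus almost every edge beginning in $L_j$ ends in $L_j\cup U'$. If $U$ is absorbing for $\pi^{(j)}$, it follows that $U'\cup(U\cap L_j)$ is absorbing for $\pi$. This set separates all pairs in $(L_j\cap U)\times(L_j\setminus U)$, and no $U_n$ does. By maximality $m(L_j\cap U)\,m(L_j\setminus U)=0$, which proves irreducibility.

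Let $\pi_n\to\pi$ in the cut distance, and restrict $\pi_n$ to the same sets of edges. Then $\pi_n^{(j)}\to\pi^{(j)}$. There are integer potentials $p_j$ with
$$
J_{\pi^{(j)}}(p_j)\le\liminf_nV(\pi_n^{(j)}).
$$
If the supply of $\pi^{(j)}$ is zero, take $p_j=(0,1)$. Otherwise $\pi^{(j)}$ satisfies (\ref{hyp}), and Proposition \ref{pr_comp} applies. Let $p=(h,q)$ be equal to $p_j$ on $L_j$ and to $(0,1)$ outside $\bigcup_jL_j$. Put
$$
f=1_{\{r(x)=r(s)\}}[q(s)-h(x)]_+,\qquad g=1_{\{r(y)=r(s)\}}[1+h(y)-q(s)]_+ .
$$
These functions are admissible in the ranked problem.

Since $d(\pi^+)=0$, the restriction of $\pi^+$ to $\{r(x)=r(s)\}$ is carried by countably many levels of $r$, hence by the $L_j$. On all other levels $g=0$. Therefore
$$
V(\pi)\le I(f,g)=\sum_jJ_{\pi^{(j)}}(p_j)\le\liminf_n\sum_jV(\pi_n^{(j)})\le\liminf_nV(\pi_n).
$$
Here we used Fatou's lemma and the fact that a finite sum of admissible measures for distinct $\pi_n^{(j)}$ lies in $\Gamma(\pi_n)$. With $\pi_n=\pi$ we obtain (ii) with integer-valued $f,g,h$. For general $\pi_n$ we obtain lower semicontinuity of $V$ at $\pi$, and hence (iii).
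\end{proof}

\begin{corollary}
Suppose that the supply is absolutely continuous with respect to a product of Radon probability measures, or more generally that $\tau_N(\pi^+)\to0$. Then for every demand the ranked dual problem has a solution with integer-valued $f,g,h$, and $V$ is continuous at $\pi$ in the cut distance.
\end{corollary}

\begin{proof}
Use Proposition \ref{pr_tau}(b), the inequality (\ref{dtau}) and Theorem \ref{th_gen}.
\end{proof}

\end{document}
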